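# A Short Convergence Proof for Online Coreset Selection in Set-Membership Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online set-membership identification discards data to remain tractable, and the retained data must still drive the uncertainty to zero. Li, Shi and Shi proposed a threshold rule for this purpose. Their main theorem gives a volume contraction at each selection, a bound on the time between selections, and almost sure convergence of the volume. In this work, we give a short proof of all three statements. The rule selects a sample whenever the sample falsifies a point in a shrunken copy of the feasible set, so the waiting time is controlled by one fixed point of that copy. The contraction factor is derived directly from the Brunn–Minkowski inequality. The original constants are recovered, and the dimension is removed from the waiting-time bound. Two corrections to the printed statement, both implicit in its original proof, are shown to be necessary. As a by-product, the feasible set is shown to converge to the true parameter without the sign condition previously assumed.

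## I. Introduction

Set-membership identification (SMI) describes an unknown system by the set of parameters that agree with the data and with a disturbance bound. Each sample adds constraints to this feasible set. Online implementations therefore keep only informative samples, an idea that goes back at least to [2].

Convergence of SMI has been studied extensively when all samples are processed. In [3], the diameter of the feasible set was shown to vanish almost surely under persistent excitation and a tight noise bound. In [4], convergence was obtained for polytopic estimates of fixed complexity. Non-asymptotic bounds were derived in [5], [6]. These works share one mechanism: a fixed wrong parameter has a definite chance of being falsified in every excitation window.

For selected data, Li, Shi and Shi [1] introduced a rule that compares each new constraint with the centroid and the supporting function of the current polytope. The proof of their main result [1, Theorem 1], which is the only one we know, has two parts. The geometric part cites a generalization by Letwin and Yaskin [7] of Grünbaum's inequality [8]. The probabilistic part converts the rule into two time-varying thresholds on the disturbance. It bounds them through four sign cases, using the Minkowski–Radon inequality for the position of the centroid.

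In this paper, we show that this threshold analysis can be dropped, because the single-parameter mechanism applies directly once the right parameter is chosen. The contributions are the following.

1. The selection rule is identified as the ordinary falsification test on a shrunken copy of the feasible set (**Proposition 1**).
2. All three statements of [1, Theorem 1] are derived from this description, with an improved waiting-time bound (**Theorem 1**). The only geometric result cited in the proof is the Brunn–Minkowski inequality.
3. Convergence to the true parameter is proved without the additional Assumption 5 of [1] (**Proposition 2**).

Read literally, the statement in [1] needs two corrections. Tightness must hold at each endpoint of the disturbance interval, and the number of excitation windows must be rounded up to an integer. The proof in [1] works with both conventions, and the statement is false without either one.

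Section II describes the estimator, and Section III reformulates its selection rule. Section IV proves the theorem. Section V contains the extension and the counterexamples, and Section VI concludes.

*Notation:* We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, and $\mu$ for Lebesgue measure. A nonempty compact convex set $P$ has centroid $g(P)$, taken within its affine hull if $\mu(P)=0$. Its centered supporting function and its radius about $\theta$ are
$$
\tilde h_P(\xi)=\max_{x\in P}\xi^T(x-g(P)),\qquad \mathfrak R(P,\theta)=\max_{x\in P}\|x-\theta\|.
$$

## II. Preliminaries and Problem Formulation

The system is
$$
x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_k\in\mathbb R^{n_x},\quad u_k\in\mathbb R^{n_u}.
$$
Let $z_k=[x_k^T\ u_k^T]^T\in\mathbb R^{n_z}$, and let $(\theta_*^i)^T$ be row $i$ of the unknown matrix $[A\ B]$. Let $\mathcal F_k=\sigma(z_0,\dots,z_k)$.

**Assumption 1.** The vectors $w_k$ are i.i.d., $|w_k(i)|\le\bar w(i)$ for known bounds $\bar w(i)$, and $w_k$ is independent of $\mathcal F_k$.

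The last clause says that the input does not anticipate the disturbance. It is also used in the proof in [1].

**Assumption 2.** For each $i\in[n_x]$, a bounded convex polytope $P_0^i$ containing $\theta_*^i$ is given.

### A. Preliminaries

*1) The estimator:* The algorithm of [1] updates each row separately. We fix a row $i$, omit its index where convenient, and put $e_k=w_k(i)$ and $\bar e=\bar w(i)$. The residual of a parameter $\theta$ is
$$
r_k(\theta)=x_{k+1}(i)-z_k^T\theta=e_k-z_k^T(\theta-\theta_*). \tag{1}
$$
The sample $(z_k,x_{k+1})$ *falsifies* $\theta$ if $|r_k(\theta)|>\bar e$. Its normalized offsets relative to the current polytope $P_k$ are
$$
\alpha_+=\frac{-r_k(g(P_k))-\bar e}{\tilde h_{P_k}(z_k)},\qquad
\alpha_-=\frac{r_k(g(P_k))-\bar e}{\tilde h_{P_k}(-z_k)}. \tag{2}
$$
Fix a threshold $\alpha_0\in(-1,0)$. If $\max(\alpha_+,\alpha_-)\ge\alpha_0$, the sample is selected: we set $\gamma_{k+1}=1$ and
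$$
P_{k+1}=\{\theta\in P_k:|r_k(\theta)|\le\bar e\}.
$$
Otherwise $\gamma_{k+1}=0$ and $P_{k+1}=P_k$. The denominators in (2) vanish exactly when $r_k$ is constant on $P_k$. Such a sample cuts nothing, and we set $\gamma_{k+1}=0$.

The polytopes $P_k$ are nested, contain $\theta_*$, and are $\mathcal F_k$-measurable. The estimate $\widehat\Theta_K$ consists of the matrices whose $i$-th row lies in $P_K^i$ for every $i$.

*2) The Brunn–Minkowski inequality* [9, Theorem 7.1.1]: For nonempty compact convex sets $U,V\subset\mathbb R^n$ and $t\in[0,1]$,
$$
\mu((1-t)U+tV)^{1/n}\ge(1-t)\mu(U)^{1/n}+t\mu(V)^{1/n}. \tag{3}
$$

### B. Problem Formulation

The worst-case volume, the selection count and the next selection time are
$$
\mu_\infty(\widehat\Theta_K)=\max_i\mu(P_K^i),\qquad
n^i(K)=\sum_{k=1}^K\gamma_{k,i},\qquad
\tau^i(K)=\inf\{k>K:\gamma_{k,i}=1\}.
$$
Convergence of the volume reduces to two questions.

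**Problem 1:** How much volume does one selection remove?

**Problem 2:** How long can the estimator go without a selection?

## III. Geometry of the Selection Criterion

Put $\lambda=-\alpha_0\in(0,1)$. The *inner copy* of a compact convex set $P$ is
$$
\check P=(1-\lambda)g(P)+\lambda P\subseteq P .
$$

**Proposition 1.** The selection rule has the following properties.

(a) If $\gamma_{k+1}=1$, then $r_k$ is nonconstant and $|r_k(\theta)|\ge\bar e$ for some $\theta\in\check P_k$.

(b) If $|r_k(\theta)|>\bar e$ for some $\theta\in\check P_k$, then $\gamma_{k+1}=1$.

*Proof:* If $r_k$ is constant on $P_k$, it equals $r_k(\theta_*)=e_k$ there, and neither hypothesis holds. Otherwise, (2) gives
$$
\max_{\theta\in\check P_k}\big(\mp r_k(\theta)\big)-\bar e
=\mp r_k(g(P_k))+\lambda\tilde h_{P_k}(\pm z_k)-\bar e
=(\alpha_\pm-\alpha_0)\,\tilde h_{P_k}(\pm z_k).
$$
Hence $\gamma_{k+1}=1$ if and only if $\max_{\check P_k}|r_k|\ge\bar e$. ∎

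**Remark 1.** Part (a) will settle Problem 1, and part (b) will settle Problem 2. Testing constraints against a shrunken body is familiar from the shallow-cut ellipsoid method [10].

## IV. Convergence Analysis

The probabilistic statements require excitation and tightness.

**Assumption 3 (Persistent excitation).** There are constants $\beta,b_z>0$ and $N_u\in\mathbb Z_{>0}$ such that, almost surely, $\|z_k\|\le b_z$ for all $k$ and
$$
\frac1{N_u}\sum_{k=m}^{m+N_u-1}z_kz_k^T\succeq\beta^2I\qquad\text{for all }m\ge1. \tag{4}
$$

**Assumption 4 (Tightness).** There is a nondecreasing function $q:\mathbb R_{\ge0}\to[0,1]$, with $q(0)=0$ and $q(\epsilon)>0$ for $\epsilon>0$, such that in every row
$$
\mathbb P(e_k<-\bar e+\epsilon)\ge q(\epsilon),\qquad \mathbb P(e_k>\bar e-\epsilon)\ge q(\epsilon).
$$

For any $s\in\mathbb R$, applying Assumption 4 at the endpoint opposite in sign to $s$ gives
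$$
\mathbb P\big(|e_k-s|>\bar e+|s|-\epsilon\big)\ge q(\epsilon). \tag{5}
$$

One lemma is needed. Its inequality is due to Letwin and Yaskin [7, Theorem 4], who deduce it from Grünbaum's inequality. We prove it directly by the Jensen argument that Fradelizi, Langharst, Liu, Marín Sola and Tang [11] give for cuts through the centroid.

**Lemma 1.** Let $P\subset\mathbb R^n$ be compact and convex with $\mu(P)>0$, and let $\ell$ be a nonconstant affine function. For every $\theta\in\check P$,
$$
\frac{\mu\{x\in P:\ell(x)\le\ell(\theta)\}}{\mu(P)}\le C(\alpha_0,n)\triangleq1-\Big(\frac{n(1+\alpha_0)}{n+1}\Big)^n .
$$

*Proof:* For $y\in P$, let $P[y]=\{x\in P:\ell(x)\ge\ell(y)\}$ and $f(y)=(\mu(P[y])/\mu(P))^{1/n}$. Since
$$
(1-t)P[y]+tP[y']\subseteq P[(1-t)y+ty'],
$$
inequality (3) shows that $f$ is concave on $P$.

Let $X$ be uniform on $P$. The distribution function $F$ of $\ell(X)$ is continuous, so $f(X)^n=1-F(\ell(X))$ is uniform on $[0,1]$. Write $\theta=(1-\lambda)g(P)+\lambda y$ with $y\in P$. Concavity, $f(y)\ge0$ and Jensen's inequality give
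$$
f(\theta)\ge(1-\lambda)f(\mathbb EX)\ge(1-\lambda)\,\mathbb Ef(X)=(1-\lambda)\int_0^1t^{1/n}\,dt=\frac{n(1+\alpha_0)}{n+1}.
$$
The ratio in the lemma equals $1-f(\theta)^n$. ∎

We can now prove the convergence theorem of [1].

**Theorem 1.** Let $\alpha_0\in(-1,0)$, and let Assumptions 1–4 hold.

(i) For every $K\ge0$,
$$
\mu_\infty(\widehat\Theta_K)\le\max_{i\in[n_x]}\big\{\mu(P_0^i)\,C(\alpha_0,n_z)^{n^i(K)}\big\}.
$$

(ii) Fix $i\in[n_x]$ and $K\ge1$. Let $\delta=\mathfrak R(P_K^i,\theta_*^i)$ and $\epsilon=(-\alpha_0)\beta\delta/n_z$. For every integer $T\ge1$,
$$
\mathbb P\big(\tau^i(K)>K+TN_u\mid\mathcal F_K\big)\le(1-q(\epsilon))^T. \tag{6}
$$
Consequently, for $p\in(0,1)$, with probability at least $1-p$,
$$
\frac{\tau^i(K)-K}{N_u}\le\left\lceil\frac{\ln p}{\ln(1-q(\epsilon))}\right\rceil. \tag{7}
$$
The right side is read as $\infty$ if $q(\epsilon)=0$ and as $1$ if $q(\epsilon)=1$. Both bounds also hold with $\epsilon=(-\alpha_0)\beta\operatorname{diam}(P_K^i)/2$.

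(iii) Almost surely, $\mu_\infty(\widehat\Theta_K)\to0$ as $K\to\infty$.

*Proof:* It suffices to treat one row.

(i) Suppose that $\gamma_{k+1}=1$. By Proposition 1(a), one of the nonconstant functions $\ell=\pm r_k$ satisfies $\ell(\theta)\ge\bar e$ at some $\theta\in\check P_k$. On $P_{k+1}$ we then have $\ell\le\bar e\le\ell(\theta)$. Thus $\mu(P_{k+1})\le C(\alpha_0,n_z)\mu(P_k)$, by Lemma 1 if $\mu(P_k)>0$ and trivially otherwise. Applying this at each selection proves (i).

(ii) Write $\tau=\tau^i(K)$ and $\mathbb P_K=\mathbb P(\cdot\mid\mathcal F_K)$. Let $\theta^\circ$ be the vertex of $\check P_K$ farthest from $\theta_*$, with ties broken lexicographically, and let $\vartheta=\theta^\circ-\theta_*$. The ball of radius $\|\vartheta\|$ about $\theta_*$ contains $\check P_K$, so
$$
2\|\vartheta\|\ge\operatorname{diam}\check P_K=\lambda\operatorname{diam}P_K\ge\lambda\delta. \tag{8}
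$$
As $n_z=n_x+n_u\ge2$, either choice of $\epsilon$ satisfies $\epsilon\le\beta\|\vartheta\|$. (If a scalar system without input is allowed, then $P_K$ is an interval and $\|\vartheta\|=|g(P_K)-\theta_*|+\frac\lambda2\operatorname{diam}P_K\ge\lambda\delta$, with the same conclusion.)

Fix $m\ge K$. By (4), some $k\in\{m,\dots,m+N_u-1\}$ satisfies $|z_k^T\vartheta|\ge\epsilon$. Let $\sigma$ be the first such index. The event $\{\sigma=k,\ \tau>k\}$ belongs to $\mathcal F_k$. On this event, (1) and (5) with $s=z_k^T\vartheta$ show that $|r_k(\theta^\circ)|>\bar e$ with probability at least $q(\epsilon)$ given $\mathcal F_k$. Since $P_k=P_K$ there, Proposition 1(b) then forces $\tau=k+1$. Summing over the window,
$$
\begin{aligned}
\mathbb P_K(\tau>m+N_u)&\le\sum_k\mathbb P_K(\sigma=k,\ \tau>k+1)\\
&\le(1-q(\epsilon))\sum_k\mathbb P_K(\sigma=k,\ \tau>k)\\
&\le(1-q(\epsilon))\,\mathbb P_K(\tau>m).
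\end{aligned}
$$
Taking $m=K,K+N_u,\dots$ gives (6). Choosing $T$ to be the right side of (7), which is $\mathcal F_K$-measurable, gives (7).

(iii) If $\mu(P_K)>0$, then $\delta>0$, and (6) gives $\tau^i(K)<\infty$ almost surely. Hence, almost surely, either some $P_K$ has zero volume or infinitely many selections occur. The volume tends to zero by nestedness in the first case and by (i) in the second. ∎

**Remark 2.** Inequality (8) replaces the two disturbance thresholds, the four sign cases and the Minkowski–Radon inequality used in [1]. The last of these was the source of the factor $1/n_z$, which here improves to $1/2$. The remaining step is the classical exclusion of a single parameter [3], [4], written with the first exciting index of each window as in [5], [6].

## V. Extensions and Discussion

Nothing in this section is needed for Theorem 1.

### A. Convergence to the True Parameter

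A sequence of sets can lose all its volume without shrinking to a point. In [1, Corollary 1], convergence to the true parameter is obtained under an extra condition that couples the regressor with the centroid error through their signs. Proposition 1 shows that this condition is unnecessary.

**Proposition 2.** Under the assumptions of Theorem 1, $\mathfrak R(P_k^i,\theta_*^i)\to0$ almost surely for every $i$.

*Proof:* Let $P_\infty=\bigcap_kP_k$. Since the sets are nested and compact,
$$
\max_{\theta\in P_k}\operatorname{dist}(\theta,P_\infty)\to0. \tag{9}
$$
It therefore suffices to show that $P_\infty=\{\theta_*\}$.

Let $s_k$ be the maximum of $|z_k^T(\theta-\theta_*)|$ over $\check P_k$, and let $\theta_k^\circ$ be the lexicographically first vertex attaining it. Fix a rational $\epsilon>0$ and define
$$
E_k=\{|r_k(\theta_k^\circ)|>\bar e+\epsilon\}\in\mathcal F_{k+1}.
$$
On $E_k$ the sample is selected, by Proposition 1(b). Then $|r_k|\le\bar e$ on $P_\infty$, and so $\operatorname{dist}(\theta_k^\circ,P_\infty)\ge\epsilon/b_z$. By (9), only finitely many $E_k$ occur.

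Lévy's conditional Borel–Cantelli lemma [12, Theorem 4.3.4] states that, up to a null set, events $E_k\in\mathcal F_{k+1}$ occur infinitely often exactly when $\sum_k\mathbb P(E_k\mid\mathcal F_k)=\infty$. By (5), $\mathbb P(E_k\mid\mathcal F_k)\ge q(\epsilon)$ whenever $s_k\ge2\epsilon$. Hence $s_k\ge2\epsilon$ only finitely often, and $s_k\to0$ almost surely.

For $\theta\in P_\infty$, the vector $\lambda(\theta-\theta_*)$ is a difference of two points of $\check P_k$. Thus $\lambda|z_k^T(\theta-\theta_*)|\le2s_k\to0$, and (4) forces $\theta=\theta_*$. ∎

### B. Necessity of the Two Corrections

*1) Tightness at each endpoint:* Definition 2 of [1] requires only that the *union* of the two endpoint neighborhoods have probability at least $q(\epsilon)$. The proof there applies the bound to one endpoint at a time, which is Assumption 4. The following example shows that the union condition is insufficient.

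Let $x_{k+1}=2u_k+w_k$ with $x_0=4$ and $\bar w=1$, so that $\theta_*=(0,2)^T$. Take $u_k=1$ for even $k$ and $u_k=2$ for odd $k$. The regressors alternate between $[3,5]\times\{1\}$ and $[1,3]\times\{2\}$. The matrix $z_kz_k^T+z_{k+1}z_{k+1}^T$ therefore has determinant at least $9$ and trace at most $39$. Hence Assumption 3 holds with $N_u=2$ and $\beta^2=3/26$.

Let $w_k$ have density $1-\eta$ on $[0,1]$ and density $\eta$ on $[-1,0)$. For every $\eta\in[0,1)$, the union of the endpoint neighborhoods has probability exactly $q(\epsilon)=\min(\epsilon,1)$.

Take $P_0=\theta_*+[0,1/6]^2$. On $\check P_0$ we have $0<z_k^T(\theta-\theta_*)<1$, so $|r_k|<1$ there whenever $w_k\ge0$. By Proposition 1(a), nothing is selected before the first negative disturbance.

For $\eta=0$, the volume stays at $1/36$ forever, and both (ii) and (iii) fail. For $\eta>0$, the disturbance has full support in $[-1,1]$. However, for any integer $m\ge1$, with probability at least $(1-\eta)^{m+1}$ we have $P_1=P_0$ and $\tau(1)-1>m$. On this event the right side of (7) is finite and independent of $\eta$. So (ii) still fails for small $\eta$.

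If both endpoints lie in the support of every coordinate, Assumption 4 does hold, with $q$ equal to the smallest of the one-sided probabilities. Statement (iii) is then valid as printed.

*2) Rounding:* In [1], inequality (7) is printed without the ceiling. Its left side is at least $1/N_u$. For a given $\delta>0$, the unrounded right side tends to $0$ as $p\to1$, so that version cannot hold for all $p$. The estimate actually derived in [1] is the tail bound (6), for integer $T$ and $\epsilon=(-\alpha_0)\beta\delta/n_z$.

## VI. Conclusion and Future Directions

The selection rule of [1] is a falsification test on an inner copy of the feasible set. A cut that reaches this copy removes a fixed fraction of the volume, and one fixed vertex of the copy bounds the wait for such a cut. These two facts prove the convergence theorem, and the same description gives convergence to the true parameter. A natural next question is the rate at which the diameter decreases when no condition is placed on the shape of the feasible set.

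## References

[1] J. Li, D. Shi, and L. Shi, "Online coreset selection for learning dynamic systems," arXiv:2506.22804, 2025. Numbering follows version 2, February 2026.

[2] E. Fogel and Y. F. Huang, "On the value of information in system identification—bounded noise case," *Automatica*, vol. 18, no. 2, pp. 229–238, 1982.

[3] E.-W. Bai, H. Cho, and R. Tempo, "Convergence properties of the membership set," *Automatica*, vol. 34, no. 10, pp. 1245–1249, 1998.

[4] X. Lu, M. Cannon, and D. Koksal-Rivet, "Robust adaptive model predictive control: Performance and parameter estimation," *Int. J. Robust Nonlinear Control*, vol. 31, 2021; arXiv:1911.00865.

[5] Y. Li, J. Yu, L. Conger, T. Kargin, and A. Wierman, "Learning the uncertainty sets of linear control systems via set membership: A non-asymptotic analysis," in *Proc. 41st Int. Conf. Machine Learning*, 2024.

[6] H. Xu and Y. Li, "On the sample complexity of set membership estimation for linear systems with disturbances bounded by convex sets," arXiv:2406.00574, 2024.

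[7] B. Letwin and V. Yaskin, "A generalization of Grünbaum's inequality," arXiv:2410.04741, 2024.

[8] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," *Pacific J. Math.*, vol. 10, pp. 1257–1261, 1960.

[9] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.

[10] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[11] M. Fradelizi, D. Langharst, J. Liu, F. Marín Sola, and S. Tang, "Grünbaum's inequality for Gaussian and convex probability measures," arXiv:2507.06759, 2025.

[12] R. Durrett, *Probability: Theory and Examples*, 5th ed. Cambridge University Press, 2019.
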